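# TWO-POINT METHODS FOR NONDIFFERENTIABLE SYSTEMS WITH INVERTIBLE DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence criteria for secant-type methods usually keep all divided differences close to one fixed operator. For the standard divided difference on $\mathbb R^k$ we construct two deterministic methods that need no such condition. The first assumes that the singular values of the divided differences lie in $[\ell,L]$ on a neighborhood of the ball of radius $\frac43\|F(x_0)\|/\ell$ about the initial point. It converges linearly and reduces the residual by a factor $\varepsilon$ with $O(k\kappa^2\log(2k\kappa)\log(2/\varepsilon))$ values of $F$, where $\kappa=L/\ell$. The second is a bisection method for merely continuous square systems on a cube. It assumes positive determinants for every numbering of the unknowns, together with a bracketing or first-step condition, and it reaches relative mesh size $2^{-m}$ after at most $km$ piecewise linear solves. For fixed $k$, a variant uses $O(m)$ values of $F$, which is the optimal order.

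2020 *Mathematics Subject Classification*: 65H10, 65Y20, 47H11.

*Key words and phrases*: divided difference, secant-type method, nondifferentiable mapping, semi-local convergence, bisection.

## 1. Introduction

Let $1\le p\le k$, let $D\subseteq\mathbb R^k$ be open, and let $F:D\to\mathbb R^p$ be continuous. We wish to solve

$$F(x)=0 \tag{1.1}$$

using only values of $F$. We write $x^{(j)}$ for the coordinates of $x$, $e_j$ for the coordinate vectors, and $\bar U(x,r)$ for a closed ball.

Call a pair $(a,b)$ *admissible* if $a^{(j)}\ne b^{(j)}$ for all $j$ and the closed box with opposite corners $a,b$ lies in $D$. Go from $b$ to $a$ by changing the coordinates one at a time, in the order $1,\dots,k$. The *standard divided difference* $[a,b;F]$ is the matrix whose $j$th column is the difference quotient of $F$ along the edge parallel to $e_j$. Thus $[a,b;F](a-b)=F(a)-F(b)$. The order $\pi(1),\dots,\pi(k)$ gives a matrix $[a,b;F]_\pi$ in the same way.

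Argyros and George [1] studied the secant method with this divided difference, frozen whenever two consecutive iterates share a coordinate. Their goal was a theory free of derivatives, and they removed the continuity of the majorant functions used earlier, for example in [8]. Their criteria still imply that, for a fixed matrix $A$ and all pairs in a ball,

$$\|A^{-1}([a,b;F]-A)\|\le q<1. \tag{1.2}$$

Thus $F$ remains a small perturbation of a linear mapping. Invertibility of the divided differences is then deduced from (1.2) [1, Lemmas 2.1 and 3.1]. We ask what follows from invertibility itself. The frozen secant method can then cycle (Example 4.1), so other methods are needed.

Function values are known to suffice under the following other hypotheses:

- *Semismoothness* [17]. The results are local, and concern scalar equations and certain composite systems.
- *Contractivity in a given $\ell_s$ norm* [3, 7, 19]. The cost is polynomial in $k$ and in the number of digits. This is again a hypothesis of closeness to a fixed operator.
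- *Monotonicity of the components in prescribed variables*, with Miranda's boundary condition [10]. For fixed $k$ the cost is polynomial in the number of digits. For Lipschitz mappings with the boundary condition alone and $k\ge2$, it is exponential [9, 10].

Our hypotheses involve no reference operator and no convex set of invertible matrices enclosing the divided differences. They can hold even when Clarke's generalized Jacobian at the solution contains a singular matrix (Example 4.3).

**Description of the methods.** The first method approximates the implicit iteration

$$x_{n+1}=x_n-\tau[x_{n+1},x_n;F]^TF(x_n).$$

For linear $F$ this is Landweber's iteration [14]. It splits into $k$ successive scalar equations, because column $j$ involves only the first $j$ coordinates of $x_{n+1}$. This triangular structure is that of the Itoh–Abe discrete gradient [11]. It was used for nonsmooth minimization in [18], where convergence to stationary points is proved with random or dense sets of directions.

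At a kink, a scalar equation may have no solution with $x_{n+1}^{(j)}\neq x_n^{(j)}$. We meet here the coincidence of coordinates that causes freezing in [1], and we resolve it by sliding a short chord across the kink.

Fix $0<\ell\le L$ and $0<\lambda\le1/3$. Given $x$ with $f=F(x)\ne0$, put

$$\kappa=\frac L\ell,\qquad \tau=\frac{\lambda}{L^2},\qquad \theta=\frac{\lambda}{72\kappa^2\sqrt k},\qquad h=\frac{\lambda\|f\|}{L},\qquad \delta_j=\theta^jh .$$

For $|t|\le h$ define

$$(u_j(t),v_j(t))=\begin{cases}(0,t),&|t|\ge\delta_j,\\ \big(\tfrac12(t-\delta_j),\tfrac12(t+\delta_j)\big),&|t|<\delta_j.\end{cases}$$

Set $y_0=x$. For $j=1,\dots,k$ in turn, let

$$\psi_j(t)=t+\tau\,\frac{\langle f,\;F(y_{j-1}+v_j(t)e_j)-F(y_{j-1}+u_j(t)e_j)\rangle}{v_j(t)-u_j(t)},$$

and find $t_j\in[-h,h]$ and $y_j$ such that

$$|\psi_j(t_j)|\le\theta h,\qquad y_j=y_{j-1}+v_j(t_j)e_j. \tag{1.3}$$

The next iterate is $x^+=y_k$. If $f=0$, we put $x^+=x$.

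The second method interpolates $F$ on a rectangular grid, finds a zero of the interpolant, and bisects the sides of the cell containing that zero. This cell need not contain the solution. We show that at least one of its sides is nevertheless a correct one to bisect.

Sections 2 and 3 treat the first and the second method, respectively. Section 4 contains examples. Arithmetic is exact throughout.

## 2. Semi-local convergence analysis

In this section norms are Euclidean. We use the following *conditions* $(\mathcal A)$:

$(\mathcal A_1)$ For every admissible pair $(a,b)$ and every $w\in\mathbb R^p$,
$$\ell\|w\|\le\|[a,b;F]^Tw\|\le L\|w\|.$$

$(\mathcal A_2)$ $\bar U(x_0,r)\subseteq D$, where $r=(1+\lambda)\|F(x_0)\|/\ell$.

Condition $(\mathcal A_1)$ makes $F$ Lipschitz with constant $L$ on every ball in $D$. To see this, cut a segment whose ends differ in all coordinates into short admissible pieces, and treat other segments by continuity.

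We first analyze one step.

**Lemma 2.1.** *Suppose that $(\mathcal A_1)$ holds, $f=F(x)\neq0$ and $\bar U(x,2h)\subseteq D$. Then (1.3) can be carried out with at most $10k\log_2(1/\theta)$ evaluations of $F$, all in this ball, and*

$$\|F(x^+)\|\le\Big(1-\frac{3\lambda}{4\kappa^2}\Big)\|f\|, \tag{2.1}$$

$$\ell\|x^+-x\|\le(1+\lambda)\big(\|f\|-\|F(x^+)\|\big). \tag{2.2}$$

*Proof.* The function $\tau\langle f,F(\cdot)\rangle$ has Lipschitz constant $\tau L\|f\|=h$ on the ball. By definition,

$$|u_j(t)|\le\delta_j,\quad |v_j(t)|\le h,\quad |v_j(t)-u_j(t)|\ge\delta_j,\quad |v_j(t)-u_j(t)-t|\le2\delta_j. \tag{2.3}$$

We show by induction that $y_j$ exists and $\|y_j-x\|\le 5h/4$. Assume this for $j-1$. Since $y_{j-1}-x$ is orthogonal to $e_j$, all points used at stage $j$ lie within $7h/4$ of $x$.

*The scalar equation.* At $t=\pm\delta_j$ the two formulas for $(u_j,v_j)$ describe the same chord, so $\psi_j$ is continuous. Its second term has modulus at most $h$, and hence $\psi_j(-h)\le0\le\psi_j(h)$. The function $\psi_j$ is Lipschitz, and differentiation gives

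$$|\psi_j'(t)|\le1+\frac{2h}{\max\{|t|,\delta_j\}}\le\frac{3h}{\max\{|t|,\delta_j\}}\quad\text{almost everywhere.}$$

Substitute $t=\delta_j\sinh s$. As a function of $s$, $\psi_j$ has Lipschitz constant $3\sqrt2\,h<5h$ on an interval of length $2\operatorname{arsinh}(\theta^{-j})\le4k/\theta$. The $n$th midpoint of ordinary bisection in $s$ therefore satisfies $|\psi_j|\le20kh2^{-n}/\theta$.

Since $20k\le\theta^{-2}$, we obtain (1.3) with $n=\lceil4\log_2(1/\theta)\rceil$. Each midpoint costs at most two evaluations, which gives the stated count.

*The chords nearly form a divided difference.* Write $u_i,v_i$ for $u_i(t_i),v_i(t_i)$, and put

$$b=x+\sum_{i\le j}u_ie_i,\qquad a=y_j+\sum_{i>j}\delta_ie_i .$$

The box with corners $a,b$ lies within $7h/4+2\theta h<2h$ of $x$, so the pair is admissible. Let $M=[a,b;F]$.

For $i\le j$, the edge that defines column $i$ of $M$ is the chord chosen at stage $i$, translated by $\sum_{i<l\le j}u_le_l$. This vector has norm at most $2\theta\delta_i$, and the chord has length at least $\delta_i$. Hence $\tau(M^Tf)^{(i)}$ differs from $\psi_i(t_i)-t_i$ by at most $4\theta h$. Together with (1.3) and (2.3), this yields

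$$|(a-b+\tau M^Tf)^{(i)}|\le7\theta h,\qquad i\le j. \tag{2.4}$$

Since $|u_i|\le\theta h$, it follows that

$$\|y_j-x\|\le\tau\|M^Tf\|+8\sqrt k\,\theta h\le 5h/4. \tag{2.5}$$

This completes the induction.

*The decrease of the residual.* Take $j=k$, so that $a=x^+$. Put $\sigma=\|M^Tf\|/\|f\|\in[\ell,L]$. Then $\tau\sigma^2\ge\lambda/\kappa^2$. From $F(x^+)=F(b)+M(a-b)$, the bound $\|b-x\|\le2\theta h$ and (2.4), we get

$$\|F(x^+)-(f-\tau MM^Tf)\|\le9\sqrt k\,\theta Lh=\frac{\lambda^2}{8\kappa^2}\|f\|\le\frac\lambda8\tau\sigma^2\|f\|.$$

Moreover,

$$\|f-\tau MM^Tf\|^2\le\big(1-(2-\lambda)\tau\sigma^2\big)\|f\|^2.$$

Using $\sqrt{1-s}\le1-s/2$, we conclude that

$$\|f\|-\|F(x^+)\|\ge(1-5\lambda/8)\,\tau\sigma^2\|f\|. \tag{2.6}$$

This proves (2.1). Finally, (2.5) gives $\|x^+-x\|\le(1+\lambda/8)\tau\sigma\|f\|$. Since $\sigma\ge\ell$ and $1+\lambda/8\le(1+\lambda)(1-5\lambda/8)$, inequality (2.2) follows from (2.6). ∎

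**Theorem 2.2.** *Suppose that conditions $(\mathcal A)$ hold. Then the sequence $x_{n+1}=x_n^+$ is well defined, stays in $\bar U(x_0,r)$ and converges to a solution $x_*$ of (1.1). With $c=1-3\lambda/(4\kappa^2)$,*

$$\|F(x_n)\|\le c^n\|F(x_0)\|,\qquad \|x_n-x_*\|\le\frac{1+\lambda}{\ell}\|F(x_n)\|\le c^nr .$$

*For $\lambda=1/3$ and $0<\varepsilon<1$, the inequality $\|F(x_n)\|\le\varepsilon\|F(x_0)\|$ is reached after at most*

$$1+10k\log_2(216\kappa^2\sqrt k)\,\lceil4\kappa^2\ln(1/\varepsilon)\rceil$$

*evaluations of $F$.*

*Proof.* Put $r_n=(1+\lambda)\|F(x_n)\|/\ell$, and assume that $\bar U(x_n,r_n)\subseteq\bar U(x_0,r)$. If $r_n=0$, the sequence is constant from then on. Otherwise $2h\le r_n$, so Lemma 2.1 applies. By (2.1) and (2.2),

$$r_{n+1}\le cr_n,\qquad \|x_{n+1}-x_n\|\le r_n-r_{n+1}.$$

Thus the balls $\bar U(x_n,r_n)$ are nested and shrink to a point $x_*$. By continuity, $F(x_*)=0$. The estimates and the count follow. ∎

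For square systems we also have uniqueness.

**Theorem 2.3.** *Let $p=k$ and let $(\mathcal A_1)$ hold. Then (1.1) has at most one solution in each open box contained in $D$. If $D=\mathbb R^k$, it has exactly one solution, and method (1.3) converges to it from every initial point.*

*Proof.* For admissible pairs, $\|F(a)-F(b)\|\ge\ell\|a-b\|$. By continuity this holds for all pairs in the box. If $D=\mathbb R^k$, then $(\mathcal A_2)$ holds for every $x_0$. ∎

The next result shows that the polynomial cost in Theorem 2.2 is lost, already for $p=1$, if $(\mathcal A_1)$ is imposed on derivatives instead. The proof is a standard resisting-oracle argument in the manner of [16].

**Proposition 2.4.** *Suppose that a deterministic method starts at $x_0$ and returns a point after at most $e^{k/16}-2$ evaluations. Then there are a unit vector $v$ and a function $F(x)=\langle v,x\rangle+g(x)$, where $g$ has Lipschitz constant $1/2$, such that $F=1$ both at $x_0$ and at the returned point. All convex combinations of generalized gradients of $F$ have norm in $[1/2,3/2]$, and $F$ has a zero in $\bar U(x_0,2)$.*

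*Proof.* Answer $1$ to every evaluation. Let $X$ consist of $x_0$, the evaluation points and the returned point, so that $|X|\le e^{k/16}$.

For a unit vector $w$, the cap $\{v:\langle v,w\rangle\ge1/2\}$ has normalized spherical measure at most $e^{-k/8}$ [2, Lemma 2.2]. Hence some unit vector $v$ satisfies $\langle v,y-z\rangle\le\|y-z\|/2$ for all $y,z\in X$. Put

$$g(x)=\min_{y\in X}\big(1-\langle v,y\rangle+\tfrac12\|x-y\|\big).$$

Then $F=1$ on $X$, all generalized gradients lie in $\bar U(v,1/2)$, and $F(x_0-2v)\le0$. ∎

**Remark 2.5.** (a) Where (1.2) holds in the Euclidean norm, $A^{-1}F$ satisfies $(\mathcal A_1)$ with $\ell=1-q$ and $L=1+q$. Other norms change only the constants.

(b) Theorem 2.2 contains a local result. If $F(z)=0$ and $\bar U(z,R)\subseteq D$, then $(\mathcal A_2)$ holds whenever $\|x_0-z\|\le R/(1+(1+\lambda)\kappa)$.

(c) The functions $1+\langle v,x-x_0\rangle$ with $\|v\|=1$ show that $r$ cannot be reduced below $\|F(x_0)\|/\ell$. Choosing $v$ orthogonal to $X-x_0$ in the preceding proof shows that a deterministic method needs at least $k-1$ evaluations. So, for fixed $\kappa$ and $\varepsilon$, the dependence on $k$ is optimal up to a logarithm.

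(d) For $p=k$ the method can safeguard the secant step. Compute the matrix $M$ of Lemma 2.1 with $k$ more evaluations, and put $z=x^+-M^{-1}F(x^+)$. Replace $x^+$ by $z$ if $\|F(z)\|\le\frac{\lambda}{1+\lambda}\|F(x^+)\|$. Since $\ell\|z-x^+\|\le\|F(x^+)\|$, both (2.1) and (2.2) are preserved. If $F$ has a Lipschitz derivative near $x_*$, then $\|F(z)\|=O(\|f\|\,\|F(x^+)\|)$. The replacement is then eventually always made, and the residuals converge quadratically.

(e) The shortest chord has length $\theta^kh$, so the points used can require $O(k\log(1/\theta))$ additional digits. We do not analyze rounding errors.

## 3. Convergence analysis without Lipschitz constants

Now let $p=k$, use the maximum norm, and let $\Omega=\bar U(x_0,r)\subseteq D$ be a cube. We use the following *conditions* $(\mathcal C)$:

$(\mathcal C_1)$ $\det[a,b;F]_\pi>0$ for all admissible pairs in $\Omega$ and all permutations $\pi$.

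$(\mathcal C_2)$ One of the following holds:

- (a) There is $\eta<r$ such that $\|[a,b;F]_\pi^{-1}F(x_0)\|\le\eta$ for all these matrices.
- (b) $F$ has a zero in $\Omega$, and $0\notin\operatorname{conv}F(S)$ for each facet $S$ of $\Omega$.

Condition (a) keeps every secant step from $x_0$ inside the cube. Condition (b) follows from Miranda's condition with strict signs.

If $F$ has an invertible derivative at even one interior point, then $(\mathcal C_1)$ amounts to invertibility of all the matrices, after possibly changing the sign of one equation. Indeed, the pairs with $\operatorname{sign}(a-b)$ equal to a given vector $s$ form a convex set, on which the determinant keeps its sign. If $b$ is that interior point, then $[b+ts,b;F]_\pi\to F'(b)$ as $t\downarrow0$.

Condition $(\mathcal C_1)$ makes $F$ injective on $\Omega$. For $a\neq b$, change first the coordinates in which they differ, and complete the path arbitrarily. Then $F(a)-F(b)$ is a nontrivial combination of columns of an invertible matrix.

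A *grid* $G=(G_1,\dots,G_k)$ consists of finite subsets of the sides of $\Omega$, each containing the endpoints and the midpoint. We give the set of grids the Hausdorff metric. For $x$ in a cell $\prod_j[b^{(j)},a^{(j)}]$, put $s_j=(x^{(j)}-b^{(j)})/(a^{(j)}-b^{(j)})$, and let $R^{(j)}(t)$ be $a^{(j)}$ for $t<s_j$ and $b^{(j)}$ otherwise. Define

$$F_G(x)=\int_0^1F(R(t))\,dt .$$

This is the interpolant of $F$ on Kuhn's triangulation [13]. On the simplex $s_{\pi(1)}\ge\dots\ge s_{\pi(k)}$,

$$F_G(x)=F(b)+[a,b;F]_\pi(x-b). \tag{3.1}$$

Thus every zero of $F_G$ is a secant step from two opposite corners of a cell.

The mapping $(G,x)\mapsto F_G(x)$ is continuous, because each function $R^{(j)}$ varies continuously in $L^1(0,1)$. This is clear where $x^{(j)}\notin G_j$. At a node it follows from the inequality $\int_0^1|R^{(j)}-x^{(j)}|\,dt\le2\operatorname{dist}(x^{(j)},G_j)$, which holds for all $G$ and $x$.

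We use homotopy invariance and additivity of the Brouwer degree. We also use the fact that a continuous injection of a cube into $\mathbb R^k$ has degree $\pm1$ at the image of each interior point [15].

**Lemma 3.1.** *Under $(\mathcal C_1)$, each $F_G$ is finite-to-one and has local degree $1$ at every interior point of $\Omega$.*

*Proof.* By (3.1), $F_G$ has finitely many affine pieces, all with positive determinant. So it is finite-to-one. Arbitrarily close to an interior point $x$ there are points whose images avoid the images of all lower-dimensional faces. Every preimage of such an image counts $+1$. Hence the local degree at $x$ is at least $1$.

In each coordinate, list the two nodes adjacent to $x^{(j)}$, and also $x^{(j)}$ if it is a node. In a very fine grid $G'$, choose equally many consecutive nodes near $x_0^{(j)}$. Move the first list linearly to the second. This gives mappings $X_t$, $0\le t\le1$, that are increasing and piecewise linear in each coordinate, with $X_0$ the identity.

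Let $H_t$ interpolate $F\circ X_t$ on the simplices of $G$ containing $x$. By $(\mathcal C_1)$, all its pieces are invertible. So $H_t-H_t(x)$ has no zero on a fixed small sphere about $x$. Since $H_0=F_G$ and $H_1=F_{G'}\circ X_1$, the local degree of $F_G$ at $x$ equals that of $F_{G'}$ at $x'=X_1(x)$.

If $G'$ is fine enough, then $F_{G'}$ is uniformly close to $F$, and $F_{G'}(x')$ is close to $F(x_0)$. As $F$ is injective,

$$\deg(F_{G'},\operatorname{int}\Omega,F_{G'}(x'))=\deg(F,\operatorname{int}\Omega,F(x_0))=\pm1 .$$

The left side is a sum of positive local degrees. Hence the one at $x'$ equals $1$. ∎

Thus the degree of $F_G$ counts solutions exactly. Stability of the degree now gives the following property.

(I) *Let $F_G(x)=y$ with $x\in\operatorname{int}\Omega$. For each sufficiently small ball $V$ about $x$, the equation $F_{G'}(x')=y'$ has exactly one solution in $V$ whenever $(G',y')$ is close enough to $(G,y)$.*

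In particular, interior solutions can be continued locally along any path of data $(G,y)$. Two continuous interior solutions along such a path that agree once agree throughout.

**Lemma 3.2.** *Under conditions $(\mathcal C)$, there is a continuous mapping $G\mapsto\zeta(G)\in\operatorname{int}\Omega$ with $F_G(\zeta(G))=0$. The point $\zeta(G)$ is determined by the values of $F$ at the vertices of $G$.*

*Proof.* Case (a). Following [12], solve

$$F_G(x(t))=(1-t)F(x_0),\qquad x(0)=x_0 .$$

Since $x_0$ is a vertex, (I) gives a unique continuous interior solution on a maximal interval. At each $t$ it equals one of finitely many affine functions with velocities $-[a,b;F]_\pi^{-1}F(x_0)$. So it is $\eta$-Lipschitz and stays in $\bar U(x_0,\eta)$. By (I), it extends to $[0,1]$. Put $\zeta(G)=x(1)$.

If $G^n\to G$, the corresponding paths are equicontinuous, and every limit of a subsequence is the unique path for $G$. Hence $\zeta$ is continuous.

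Case (b). Both $F$ and $F_G$ map each facet $S$ into $\operatorname{conv}F(S)$. So they have the same degree at $0$, namely $\pm1$. By Lemma 3.1, $F_G$ has exactly one zero $\zeta(G)$. Continuity follows from (I). ∎

**Lemma 3.3.** *Under conditions $(\mathcal C)$, if $Q$ is a cell of both $G$ and $G'$ and $\zeta(G)\in Q$, then $\zeta(G')=\zeta(G)$.*

*Proof.* Deform $G$ into $G\cup G'$ by sliding each new node to its place from the nearer endpoint of the corresponding side of $Q$. Then deform $G\cup G'$ into $G'$ by the reverse procedure. Every grid $G^t$ on this path has $Q$ as a cell, so $F_{G^t}=F_G$ on $Q$.

Thus the constant $\zeta(G)$ and the function $\zeta(G^t)$ are continuous zeros of $F_{G^t}$ with the same initial value. By (I), they coincide. ∎

This is a form of the locality axiom for violator spaces, which are applied in [6] to generalized linear complementarity problems with P-matrices.

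Fix $m\ge1$, put $\delta=2^{1-m}r$, and let $G^*$ be the uniform grid of mesh $\delta$. For a grid $G\subseteq G^*$, let $Q(G)$ be the cell with $b^{(j)}\le\zeta(G)^{(j)}<a^{(j)}$ for all $j$. Call a side *long* if its length exceeds $\delta$. Write $Q^*=Q(G^*)$.

**Lemma 3.4.** *Under conditions $(\mathcal C)$, if $Q=Q(G)$ has a long side, then some long side $Q_j$ contains $Q_j^*$.*

*Proof.* Suppose not. Then no endpoint of any $Q_j^*$ is interior to $Q_j$. Add these endpoints to $G$, obtaining a grid $G'\subseteq G^*$ that has both $Q$ and $Q^*$ as cells. Two applications of Lemma 3.3 give

$$\zeta(G)=\zeta(G')=\zeta(G^*).$$

The rule for choosing cells now implies $Q^*\subseteq Q$, a contradiction. ∎

The bisection method starts from the grid with three nodes per side and repeats the following step:

$$\text{compute }\zeta(G),\text{ and add to }G\text{ the midpoints of all long sides of }Q(G). \tag{3.2}$$

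It returns $\zeta(G)$ when there is no long side. Let $\omega$ be the modulus of continuity of $F$ on $\Omega$. The method does not use $\omega$.

**Theorem 3.5.** *Suppose that conditions $(\mathcal C)$ hold. Then (1.1) has exactly one solution $x_*$ in $\Omega$, and:*

(i) *Method (3.2) stops after at most $k(m-1)$ refinements, at a point $z_m$ with*
$$\|F(z_m)\|\le\omega(2^{1-m}r).$$
*Moreover, $z_m\to x_*$ as $m\to\infty$.*

(ii) *If $F$ is a sum of mappings that each depend on at most $d$ unknowns, with $d$ given, then $z_m$ can be found with at most $(3k^2m)^d$ evaluations of $F$. The summands need not be known.*

(iii) *In general, $z_m$ can be found with at most $4km(4k+1)^k$ evaluations of $F$.*

*Proof.* (i) For each $j$, consider the interval of $G_j$ that contains $Q_j^*$. Its initial length is $2^{m-1}\delta$, and it never becomes shorter than $\delta$. By Lemma 3.4, each refinement halves at least one of these $k$ intervals. So there are at most $k(m-1)$ refinements.

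At termination $Q(G)$ is a cell of $G^*$, so $z_m=\zeta(G^*)$ by Lemma 3.3. The vector $0=F_G(z_m)$ is an average of values of $F$ at points within $\delta$ of $z_m$. This gives the bound on the residual. Every accumulation point of $\{z_m\}$ is therefore a zero of $F$. Injectivity gives uniqueness, and hence convergence.

(ii) Let $x_T$ agree with $x$ in the coordinates in $T$ and with $x_0$ in the others. Mixed differences of $F$ in more than $d$ distinct unknowns vanish, so inclusion–exclusion gives

$$F(x)=\sum_{|S|\le d}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}F(x_T).$$

It suffices to evaluate $F$ at the vertices that differ from $x_0$ in at most $d$ coordinates. The grids increase, and by (i) the last one has at most $km+1$ nodes per side besides the midpoint. The number of these vertices is at most $(1+k(km+1))^d\le(3k^2m)^d$.

(iii) We keep the grids small by Clarkson's reweighting idea [4]. Weights on the separate axes are also used for contractions in [19].

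Give each interval of each $G_j^*$ the weight $w=1$, and let $W_j$ denote the current total on axis $j$. In each round, build $G_j$ afresh. It consists of the three initial nodes and, for $i=1,\dots,2k-1$, both endpoints of the first interval at which the cumulative weight reaches $iW_j/(2k)$. Then $|G_j|\le4k+1$, and every long interval of $G_j$ has weight at most $W_j/(2k)$.

Compute $Q(G)$. If it has no long side, then $\zeta(G)=z_m$ by Lemma 3.3, and we stop. Otherwise, double all weights inside its long sides.

The product $\prod_jw(Q_j^*)/W_j$ starts at $2^{-km}$ and never exceeds $1$. By Lemma 3.4, each update multiplies it by at least

$$2\Big(1+\frac1{2k}\Big)^{-k}\ge2e^{-1/2}>2^{1/4}.$$

So there are fewer than $4km$ updates and at most $4km$ rounds. Each round uses at most $(4k+1)^k$ values of $F$. ∎

**Remark 3.6.** (a) Suppose that $D=\mathbb R^k$, and that all matrices $[a,b;F]_\pi$ have norm at most $L$ and inverses of norm at most $\beta$. By Rademacher's theorem $F$ has a derivative somewhere. It is invertible, being a limit of these matrices. So, up to the sign of one equation, conditions $(\mathcal C)$ hold with $r=2\beta\|F(x_0)\|$. The choice $m=\lceil\log_2(4\beta L/\varepsilon)\rceil$ reduces the residual by the factor $\varepsilon$. The condition number thus enters only through its logarithm.

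(b) The order $m$ in (iii) is optimal for deterministic methods. Take $F(x)=(g(x^{(1)}),x^{(2)},\dots,x^{(k)})$ on $[-1,1]^k$, and construct $g$ during the computation.

Keep an interval with center $c$ and length $l$, initially $[-1,1]$, with values $-l/2$ and $l/2$ at its ends. When a point with $x^{(1)}\le c$ is requested, pass to $[c+l/8,c+l/4]$. Otherwise pass to the mirror image of this interval about $c$. Interpolate $g$ linearly on the two discarded pieces. Treat the returned point as one more request, and then fill the last interval linearly.

All slopes lie in $[7/10,7/4]$, and conditions $(\mathcal C)$ hold. After $N$ evaluations the returned residual is at least $8^{-N-1}$, whereas $\omega(2^{1-m})<2^{2-m}$. Hence $N>(m-5)/3$ is necessary.

(c) Theorem 3.5 counts evaluations and piecewise linear solves. We claim no polynomial bound on the arithmetic within a solve. We do not know whether the constant in (iii) can be made polynomial in $k$, or whether one numbering suffices for a bound of order $m$.

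## 4. Examples

The first example shows that the method of [1] can fail under our hypotheses. The other two illustrate their scope. We write $t^\pm=\max\{\pm t,0\}$.

**Example 4.1.** Let $k=1$. Let $F$ be continuous and odd, with $F(t)=t$ for $|t|\le1$ and slope $(3-\sqrt5)/4$ elsewhere. Condition $(\mathcal A_1)$ holds on $\mathbb R$ with $\kappa=3+\sqrt5$, so method (1.3) converges from every point.

Start the frozen secant method at $x_{-1}=2+\sqrt5$ and $x_0=1$. The first two divided differences are $(3-\sqrt5)/4$ and $1/2$, which give $x_1=-x_{-1}$ and $x_2=-x_0$. By oddness the iterates have period four. See [5] for such cycles of the secant method.

**Example 4.2.** Let $B$ be a matrix with positive principal minors, and let

$$F(x)=B\big(g_j(x^{(j)})\big)_{j=1}^k+\big(h_j(x^{(j)})\big)_{j=1}^k .$$

Here $g_j,h_j$ are continuous and nondecreasing, and each $g_j+h_j$ is strictly increasing. For every numbering, the divided difference is $B\operatorname{diag}(s_j)+\operatorname{diag}(t_j)$ with $s_j,t_j\ge0$ and $s_j+t_j>0$. Its determinant is

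$$\sum_{J\subseteq\{1,\dots,k\}}\det B_{JJ}\prod_{j\in J}s_j\prod_{j\notin J}t_j>0 .$$

On any cube satisfying $(\mathcal C_2)$, Theorem 3.5(ii) requires at most $3k^2m$ evaluations, even if $F$ is not Lipschitz.

The choice $g_j(t)=t^+$, $h_j(t)=q_j-t^-$ gives the linear complementarity problem. Then $s_j+t_j=1$, so by compactness $(\mathcal A_1)$ also holds on $\mathbb R^k$.

**Example 4.3.** Let $k=6$ and $x=(\xi,y)\in\mathbb R^3\times\mathbb R^3$, with indices taken modulo $3$. Put

$$\chi(t,c)=\max\{-c,\min\{t,c\}\},\qquad c_i(y)=\min\{y_i^+,y_{i+1}^-,y_{i+2}^-\},$$

and define

$$F(\xi,y)=\Big(\big(\xi_i-3\chi(\xi_{i-1},c_i(y))\big)_{i=1}^3,\ y\Big).$$

The only zero is the origin. For every numbering, the determinant of the divided difference is $1-27s_1s_2s_3$. Here $s_i$ is the slope of $\chi(\cdot,c_i(y))$ along the edge on which $\xi_{i-1}$ changes.

If $s_i\ne0$, then on that edge $y_i>0$ and the other two coordinates of $y$ are negative. This cannot hold on all three edges. Otherwise the coordinate that is positive on the middle edge would be negative both before and after it, although it changes only once. Hence every determinant equals $1$.

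Since $F$ is Lipschitz, the divided differences and their inverses are bounded. So Theorems 2.2 and 3.5 apply from every initial point, the latter on a large enough cube.

On the other hand, let $E_{ij}$ denote the matrix units. On the open cone $|\xi_{i-1}|<c_i(y)$, the mapping $F$ is linear with matrix $\operatorname{diag}(I-3E_{i,i-1},I)$. These three matrices occur as divided differences arbitrarily close to the solution. Their mean annihilates $(1,1,1,0,0,0)^T$, so Clarke's generalized Jacobian at the solution contains a singular matrix. The matrices satisfying (1.2) form a convex set of invertible matrices. Hence (1.2) fails on every neighborhood of the solution, for every $A$ and every operator norm.
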